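# Sampling with Memoization Is Backward Stable

Claude

*Autonomous unpublished manuscript*

## Abstract

A memoized sampler answers the calls of a probabilistic program with values drawn from caches of earlier results. This can replace an exponential call tree by a polynomial amount of work, but it makes the values dependent. This paper shows that the dependence can be charged to a small change in the program. Consider any acyclic program, or any recursive program cut off at a fixed depth, whose subroutines return $B$-bit values and make at most $c$ calls each. With caches of size $O(c^2B^2/\delta^4)$, the sampler's output is within $\delta$ of a mixture of outputs of perturbed programs, in which results are altered with probability at most $\delta$ on average over subroutines. No contraction or smoothness is assumed, and the cache size does not depend on the depth. Hence a program whose output is insensitive to such perturbations can be simulated with polynomially many evaluations, although simulation in general is PSPACE-hard. The underlying theorem also covers growing caches and caches with eviction. A cache size of order $B/\delta^2$ is necessary, up to logarithmic factors.

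&nbsp;

Dynamic programming makes the cost of a deterministic recursion proportional to the number of distinct subproblems, however large the call tree is. Probabilistic programs have no such simple principle. Exact inference with caching (Koller, McAllester, & Pfeffer 1997) tabulates distributions, which is expensive when there are many possible values. Ordinary sampling handles many values easily, but walks the whole call tree.

(Pfeffer 2007) proposed a way to get both benefits. One keeps a cache of sampled values for each subproblem, and answers calls from the caches even while filling them. His analysis requires the expected size of the call tree to be finite, and its rate deteriorates as that size grows. He left open when the method is effective, and whether values can be evicted. The greatest potential gain lies where the tree is exponentially large and each result has exponentially many possible values.

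There is an obstacle in this regime. A chain of subroutines, each calling the previous one twice, is a quadratic dynamical system (Rabinovich, Sinclair, & Wigderson 1992). Sampling from a given generation of such a system is PSPACE-hard (Arora, Rabani, & Vazirani 1994). So we cannot expect memoization to give the right answer for every program.

This paper proves the kind of guarantee that numerical analysts call backward stability. For every acyclic program with bounded values and a bounded number of calls per evaluation, memoization gives, with high probability, exactly the right answer for a nearby program. The cache size is polynomial in the number of *bits* in a value. Thus the hardness result depends on programs that are sensitive to tiny perturbations. We also characterize the families of programs for which polynomial caches suffice when subroutines may be replaced by arbitrary samplers. In that setting, memoization succeeds whenever any estimator using polynomially many samples does.

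Memoized sampling is known elsewhere as population dynamics (Mézard & Parisi 2001) or particle approximation. The general error bounds we know of assume regularity. Some assume a Lipschitz condition on one step, and their constants can grow geometrically with depth unless that step contracts (Olvera-Cravioto 2019; Vuckovic 2026). Others assume differentiability and stability of the limiting flow (Mischler & Mouhot 2013). Stronger results use special structure, such as crossover (Rabani, Rabinovich, & Sinclair 1998) or reversible exchange (Caputo & Morellini 2025; Abbaszadeh Minab et al. 2026). Our main theorem needs none of these hypotheses.

The tools are borrowed. Revealing a few random coordinates to remove correlations is the pinning lemma of (Montanari 2008) and (Raghavendra & Tan 2012). Decompositions of Gibbs measures into approximate solutions of mean-field equations appear in (Eldan & Gross 2018), (Austin 2019) and (Coja-Oghlan & Perkins 2019). (Blanc & Valiant 2025) use pinning to compare two models of data corruption, with a similar logarithmic dependence on the domain. Our contribution is to apply pinning to the entire history of a sampler that feeds on its own output, so that nothing is lost from one level of recursion to the next.

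## Programs

Following Pfeffer, a *key* is an expression together with the part of the environment that it uses. We model a *program* as a list of keys $1,\dots,n$, each with a *body*. A body is a randomized procedure that makes at most $c$ calls to keys and returns a value in a finite set $V$, where $|V|\le 2^B$ and $B,c\ge1$. The key called may depend on earlier answers. Bodies are defined for all answers in $V$.

Given distributions $\nu=(\nu_1,\dots,\nu_n)$ on $V$, let $T_k\nu$ be the distribution returned by body $k$ when each call to key $j$ is answered by an independent draw from $\nu_j$. A program is *acyclic* if each key calls only smaller keys. Its meaning is then the unique solution of $\nu_k=T_k\nu$, and its *output* is that of key $n$. It *accepts* when the output is `true`. A recursive program cut off at a fixed depth becomes acyclic if the remaining depth is made part of the key.

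The *memoized sampler with cache size $N$* processes the keys in order. It evaluates each body $N$ times and stores the results. A call is answered by a uniform draw, with replacement, from the cache of the key called. The sampler outputs a uniform entry of the last cache. It estimates the probability of a predicate at a key by the fraction of that key's entries that satisfy it. Altogether it performs $nN$ evaluations.

A *perturbation* of an acyclic program follows each body by a random map from $V$ to $V$. The *fault rate* $r_k$ is the probability that this map changes the result, in an evaluation of key $k$ of the perturbed program. We have a *$\delta$-perturbation* if $\frac1n\sum_k r_k\le\delta$. The maps are used only in the analysis and need not be efficiently computable.

We write $\|\mu-\mu'\|\in[0,1]$ for total variation distance. Entropy $H$, mutual information $I$ and divergence $\mathrm{KL}$ use natural logarithms, so a value has entropy at most $B$.

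Any distributions $\nu_1,\dots,\nu_n$ are the meaning of a perturbation with fault rates

$$r_k=\|\nu_k-T_k\nu\|. \tag{1}$$

Indeed, once the smaller keys have the desired distributions, body $k$ returns $T_k\nu$, and a maximal coupling turns this into $\nu_k$.

## The Basic Idea

Consider the program

```
let g(t) = if t == 0 then dist [ .5 : true, .5 : false ]
           else majority(g(t-1), g(t-1), g(t-1)) in
g(d)
```

It accepts with probability $1/2$. For fixed $N$ and large $d$, however, the last cache is almost always unanimous, so the estimate is 0 or 1. The estimate is wrong, but it has an explanation. A slight bias in the coin would have produced nearly the same result.

To explain a run in general, we need distributions that make (1) small. There are two obvious candidates, and both fail. The empirical distributions of the caches fail when $V$ is large, because $N$ samples can be at distance nearly 1 from their source. The unconditional distributions of the entries fail because the entries are dependent, whereas $T_k$ assumes independence.

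We use something in between. Reveal a random fraction $p$ of all the entries, at every level, and take the conditional distributions of the entries given what was revealed. If $p$ is large compared with $B/N$, the few entries read by one evaluation become nearly independent. If $p$ is small compared with $1/B$, the conditioning barely disturbs the random choices of a typical evaluation. Both requirements can be met once $N$ is much larger than $B^2$.

## General Schedules

We prove the main estimate for a general pattern of storing and reusing. A *schedule* produces entries $X_1,\dots,X_M\in V$ in order. Evaluation $i$ reads at most $c$ earlier entries, one at a time. Its *history* $y$ lists the indices read so far and the answers received. While it has reads left, it reads entry $j<i$ with probability $w_i(j\mid y)$ and stops with the remaining probability. On stopping, it draws $X_i$ from a distribution that depends on $i$ and the history. Any procedure with private random choices can be put in this form by averaging over those choices given the history.

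Let $q_i=\max_{j,y}w_i(j\mid y)$. The schedule has *spread* $N$ if

$$\frac1M\sum_{i=1}^M\sqrt{q_i}\le\frac1{\sqrt N}.$$

The sampler with cache size $N$ has spread $N$. Recursive memoization of one key, with a cache that keeps every result, has $q_i\le 1/(i-1)$ for $i>1$, and so has spread $M/4$.

For distributions $\nu=(\nu_1,\dots,\nu_M)$, let $\tau_i\nu$ be the distribution of the result of evaluation $i$ when every read of an entry $j$ is answered by a fresh draw from $\nu_j$. Let $P$ be the distribution of $X=(X_1,\dots,X_M)$. An *event* is a subset of $V^M$. For an event $F$ of positive probability, let $\nu^F_i$ be the distribution of $X_i$ given $F$, and define its *residual*

$$\rho(F)=\frac1M\sum_{i=1}^M\|\nu^F_i-\tau_i\nu^F\|.$$

**Theorem 1:** *Consider a schedule with $B$-bit values, at most $c$ reads per evaluation, and spread $N$. For every event $E$ of positive probability, there is a random event $F\subseteq E$, always of positive probability, such that $P(\cdot\mid E)=\mathbb E\,P(\cdot\mid F)$ and*

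$$\mathbb E\,\rho(F)\le\frac{\sqrt{cB}}{N^{1/4}}+\sqrt{\frac{\ln(1/P(E))}{2M}}.$$

The proof uses three lemmas. For a distribution $Q$ on $V^M$, imagine drawing $X$ from $Q$ and then running evaluation $i$ against $X$ with fresh random choices. Let $R_iQ$ be the distribution of its result. Let $Y_{i,t}$ be its history after $t$ rounds, including a mark if it has stopped. The first lemma uses the chain rule as in (Marton 1986).

**Lemma 1:** *If $Q=P(\cdot\mid F)$, then*

$$\frac1M\sum_i\|\nu_i^F-R_iQ\|\le\sqrt{\frac{\ln(1/P(F))}{2M}}.$$

**Proof:** Let $K_i(x_{<i})$ be the distribution of the result of evaluation $i$ when the earlier entries are $x_{<i}$. These kernels are the successive conditional distributions of $P$, and $R_iQ=\mathbb E_QK_i(X_{<i})$. By the chain rule, convexity of divergence, and Pinsker's inequality,

$$\begin{aligned}
\ln\frac1{P(F)}=\mathrm{KL}(Q\,\|\,P)
&=\sum_i\mathbb E_Q\,\mathrm{KL}\big(Q(X_i\in\cdot\mid X_{<i})\,\big\|\,K_i(X_{<i})\big)\\
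&\ge\sum_i\mathrm{KL}(\nu_i^F\,\|\,R_iQ)\\
&\ge2\sum_i\|\nu_i^F-R_iQ\|^2 .
\end{aligned}$$

Now apply the Cauchy–Schwarz inequality. ∎

**Lemma 2:** *If $Q$ has marginals $\nu=(\nu_1,\dots,\nu_M)$, then*

$$\|R_iQ-\tau_i\nu\|^2\le\frac{q_i}2\sum_{t=1}^{c-1}\sum_{j=1}^M I_Q(Y_{i,t};X_j).$$

**Proof:** Compare the distribution of the complete history in the run against $X$ with that in the run against fresh draws. Given the history, both runs choose the next index, or stop, by the same rule. In the first run this choice is conditionally independent of $X$. So a read of entry $j$ returns a draw from $Q(X_j\in\cdot\mid Y_{i,t})$ in the first run and from $\nu_j$ in the second. By the chain rule, the divergence between the two distributions is

$$\sum_{t=0}^{c-1}\mathbb E\sum_jw_i(j\mid Y_{i,t})\,\mathrm{KL}\big(Q(X_j\in\cdot\mid Y_{i,t})\,\big\|\,\nu_j\big),$$

where $w_i=0$ after stopping. Replacing $w_i$ by $q_i$ bounds this by $q_i\sum_t\sum_jI_Q(Y_{i,t};X_j)$. The term $t=0$ vanishes. Both runs obtain their result from the history in the same way, so Pinsker's inequality gives the claim. ∎

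This argument allows adaptive calls, and allows the same entry to be read twice. The next lemma is a form of the pinning lemma, with a proof included for completeness.

**Lemma 3:** *Let $X_1,\dots,X_M,Y$ be finite random variables, and let $0<p_0\le1$. Independently of them, draw $p$ uniformly from $[0,p_0]$, and put each index in a set $S$ independently with probability $p$. Then*

$$\mathbb E_S\sum_jI(Y;X_j\mid X_S)\le \frac{I(Y;X)}{p_0}.$$

**Proof:** For fixed $p$ let $f(p)=\mathbb E_S H(Y\mid X_S)$. This expectation is affine in the inclusion probability of each index. Differentiating one index at a time,

$$-f'(p)=\sum_j\mathbb E_S\,I(Y;X_j\mid X_{S\setminus\{j\}})\ge\sum_j\mathbb E_S\,I(Y;X_j\mid X_S).$$

The inequality holds because a term on the right is zero when $j\in S$, and equals the term on the left otherwise. Integrate over $[0,p_0]$, and use $f(0)-f(p_0)\le f(0)-f(1)=I(Y;X)$. ∎

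**Proof of Theorem 1:** If $c>\sqrt N$, the bound exceeds 1 and we take $F=E$. Otherwise put $p_0=c/\sqrt N$, and draw $S$ as in Lemma 3. Independently draw $x$ from $P(\cdot\mid E)$, and let

$$F=E\cap\{X_S=x_S\},\qquad Q=P(\cdot\mid F).$$

Then $F$ has positive probability and $\mathbb E\,Q=P(\cdot\mid E)$. We bound the two terms in

$$\|\nu_i^F-\tau_i\nu^F\|\le\|\nu_i^F-R_iQ\|+\|R_iQ-\tau_i\nu^F\|.$$

For fixed $S$, the expectation of $\ln(1/P(F))$ is $\ln(1/P(E))$ plus the entropy of $X_S$ under $P(\cdot\mid E)$. That entropy is at most $|S|B$, and $\mathbb E|S|=p_0M/2$. By Lemma 1 and Jensen's inequality, the first term, averaged over $i$ and $F$, is at most

$$\sqrt{\frac{\ln(1/P(E))}{2M}}+\frac12\sqrt{p_0B}. \tag{2}$$

For the second term, work with $X$ drawn from $P(\cdot\mid E)$ and with $Y_{i,t}$ generated from it afresh. The average of $I_Q(Y_{i,t};X_j)$ over $x$ is $I(Y_{i,t};X_j\mid X_S)$. Moreover $I(Y_{i,t};X)\le tB$, because each choice of index is independent of $X$ given the history, and each answer has entropy at most $B$. Lemmas 2 and 3 give

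$$\mathbb E\|R_iQ-\tau_i\nu^F\|^2\le\frac{q_i}2\sum_{t=1}^{c-1}\frac{tB}{p_0}\le\frac{q_ic^2B}{4p_0}.$$

Take square roots, use Jensen's inequality, and average over $i$. By the definition of spread, the second term is on average at most

$$\frac c2\sqrt{\frac B{p_0N}}. \tag{3}$$

With our choice of $p_0$, both (3) and the last term of (2) equal $\frac12\sqrt{cB}\,N^{-1/4}$. ∎

## Backward Stability

Theorem 1 applies to every event, including the event that the sampler reports one particular answer. This lets us explain that answer exactly.

**Theorem 2:** *Run the memoized sampler with cache size $N$ on an acyclic program with $n$ keys, $B$-bit values, and at most $c$ calls per body. Fix $m\ge0$ queries, each a key and a predicate, and fix $0<\beta<1$. Let*

$$\delta=\frac{\sqrt{cB}}{N^{1/4}}+\sqrt{\frac{m\ln(N+1)+\ln(1/\beta)}{2nN}}.$$

*(a) With probability at least $1-\beta$, there is a single $\delta$-perturbation in which the probabilities of all $m$ queries equal the sampler's estimates.*

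*(b) The distribution of the sampler's output is within $\beta$ of a mixture of output distributions of $\delta$-perturbations.*

**Proof:** Here $M=nN$. By Theorem 1, every event of probability at least $\beta/(N+1)^m$ contains an event $F$ of positive probability with $\rho(F)\le\delta$.

For such an $F$, let $\bar\nu_k$ be the average of $\nu_i^F$ over the entries $i$ of cache $k$. Choosing a uniform entry $i$ of cache $j$ and then drawing from $\nu_i^F$ is the same as drawing from $\bar\nu_j$. Hence $\tau_i\nu^F=T_k\bar\nu$ for each entry $i$ of cache $k$. By convexity,

$$\frac1n\sum_k\|\bar\nu_k-T_k\bar\nu\|\le\rho(F)\le\delta.$$

By (1), $\bar\nu$ is the meaning of a $\delta$-perturbation.

For (a), the vector of estimates has at most $(N+1)^m$ possible values. Those with probability below $\beta/(N+1)^m$ have total probability at most $\beta$. For any other value, choose $F$ inside the event that this value is reported. The probability of a query under $\bar\nu$ is the expectation of its estimate given $F$, and the estimate is constant on $F$.

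For (b), start with $E=V^M$. While $P(E)\ge\beta$, find such an $F\subseteq E$ and remove it from $E$. The process ends because $V^M$ is finite. Given any removed event, the sampler's output has the corresponding distribution $\bar\nu_n$. What remains has probability less than $\beta$. ∎

**Corollary:** *For the programs of Theorem 2 and any $0<\delta<1$, a cache size $N=O(c^2B^2/\delta^4)$ gives the following.*

*(a) If every $\delta$-perturbation has output distribution within $\varepsilon$ of the program's, then the sampler's output distribution is within $\varepsilon+\delta$ of the program's.*

*(b) Suppose we are promised that either all $\delta$-perturbations accept with probability at least $2/3$, or all accept with probability at most $1/3$. The sampler decides which, with error probability at most $1/3$. With bodies given as randomized circuits and $1/\delta$ given in unary, this promise problem is in BPP.*

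**Proof:** For (a), use Theorem 2(b) with $m=0$ and $\beta=\delta$. For (b), use Theorem 2(a) with $m=1$ and $\beta=1/3$, and compare the estimate with $1/2$. In both cases the stated $N$ makes the bound in Theorem 2 at most $\delta$. ∎

The cost is $O(nc^2B^2/\delta^4)$ evaluations. In comparison, the call tree may have $c^{n-1}$ leaves, and an exact table may have $2^B$ rows per key. The hypothesis concerns only the final output. A perturbation may change the intermediate distributions completely.

## When Memoization Works

We now characterize when polynomial caches suffice, if subroutines are treated as replaceable black boxes. For $0\le k\le n$, let $\Phi_k(\mu_1,\dots,\mu_k)$ be the acceptance probability when the first $k$ bodies are replaced by samplers for $\mu_1,\dots,\mu_k$.

**Theorem 3:** *Consider a family of acyclic programs in which $n$, $c$ and $B$ are bounded by a polynomial in a size parameter $s$. The following are equivalent. Each is required for all $\varepsilon>0$, all $k$, and all substituted distributions, with one polynomial in $s$ and $1/\varepsilon$.*

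*(a) $|\Phi_k(\mu)-\Phi_k(\mu')|\le\varepsilon$ whenever $\max_j\|\mu_j-\mu_j'\|\le1/\mathrm{poly}(s,1/\varepsilon)$.*

*(b) Some estimator, knowing the program and having unlimited time, finds $\Phi_k(\mu)$ to within $\varepsilon$, with probability at least $2/3$, from $\mathrm{poly}(s,1/\varepsilon)$ independent samples of $\mu_1,\dots,\mu_k$.*

*(c) The memoized sampler does so with cache size $\mathrm{poly}(s,1/\varepsilon)$.*

**Proof:** Clearly (c) implies (b).

Assume (b), and let the estimator for accuracy $\varepsilon/2$ use $L$ samples. If $\max_j\|\mu_j-\mu'_j\|\le1/(4L)$, its runs on $\mu$ and $\mu'$ can be coupled to agree with probability at least $3/4$. With positive probability they agree and are both accurate. This proves (a).

Assume (a), and let $\eta$ be its radius for accuracy $\varepsilon/n$. Apply Theorem 2(a) to the substituted program, with a polynomial $N$ that makes $\delta\le\eta/n$. With probability at least $2/3$, the estimate equals $\nu_n(\texttt{true})=\Phi_n(\nu)$, where $\nu$ is the meaning of a perturbation whose fault rates are all at most $\eta$. For $j>k$ we have $\|\nu_j-T_j\nu\|\le\eta$, so

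$$\Phi_{j-1}(\nu_1,\dots,\nu_{j-1})=\Phi_j(\nu_1,\dots,\nu_{j-1},T_j\nu)$$

is within $\varepsilon/n$ of $\Phi_j(\nu_1,\dots,\nu_j)$. If $k\ge1$, then $\Phi_k(\nu_1,\dots,\nu_k)$ is also within $\varepsilon/n$ of $\Phi_k(\mu)$. Adding these at most $n$ errors proves (c). ∎

The substantial implication is from (a) to (c). For general functionals of a distribution, continuity does not make estimation easy. It does so here because the functional is computed by a recursion that passes short values. The section on lower bounds shows that this restriction is needed.

## Variations

### Bounded caches

Consider one recursive key, with operator $T$ and no depth limit. Keep a cache of $N$ values. At each step, evaluate the body once, answering its calls uniformly from the cache, and let the result replace the oldest value. We show that a convergence proof for $T$ by a convex, continuous potential carries over to this sampler. The program need not terminate.

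**Theorem 4:** *Suppose the body has $B$-bit values and makes at most $c$ calls. Let $\Psi$ be a convex function from distributions on $V$ to $[0,\Psi_{\max}]$ such that*

$$\Psi(T\mu)\le(1-\lambda)\Psi(\mu),\qquad|\Psi(\mu)-\Psi(\mu')|\le\omega(\|\mu-\mu'\|),$$

*where $0<\lambda\le1$ and $\omega$ is concave and nondecreasing on $[0,\infty)$. List any initial cache contents, followed by the next $M-N$ results. The distribution $\bar\mu$ of a uniform item of this list satisfies*

$$\Psi(\bar\mu)\le\frac1\lambda\left(\frac{N\Psi_{\max}}M+\omega\Big(\frac{\sqrt{cB}}{N^{1/4}}\Big)\right).$$

**Proof:** Treat the initial contents as evaluations that make no reads, and apply Theorem 1 with $E=V^M$. Fix $F$ and put $\psi_i=\Psi(\nu_i^F)$. For $i>N$, $\tau_i\nu^F$ is $T$ applied to the average of the preceding $N$ marginals. So

$$\psi_i\le\frac{1-\lambda}N\sum_{j=i-N}^{i-1}\psi_j+\omega\big(\|\nu^F_i-\tau_i\nu^F\|\big).$$

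Sum over $i>N$, and add $\psi_i\le\Psi_{\max}$ for $i\le N$. Each index belongs to at most $N$ windows and $\omega$ is concave, so

$$\lambda\sum_i\psi_i\le N\Psi_{\max}+M\omega(\rho(F)).$$

Average over $F$, using concavity of $\omega$ and convexity of $\Psi$. ∎

The initial contents are arbitrary, so the bound applies to every stretch of a run, however late. The contraction in Theorem 1 of (Pfeffer 2007) corresponds to taking $\Psi$ to be the distance from the true distribution, with $\omega(r)=r$.

Relative entropy can also serve as the potential. A maximal coupling and Fano's inequality give

$$|H(\mu)-H(\mu')|\le Br+2\sqrt r,\qquad r=\|\mu-\mu'\|. \tag{4}$$

Thus for $\Psi(\mu)=\mathrm{KL}(\mu\,\|\,\pi)$, with $\pi$ strictly positive, we can take $\omega(r)=(B+\ln(1/\pi_{\min}))r+2\sqrt r$. Decay of relative entropy at an inverse polynomial rate therefore yields a polynomial cache size whenever $\ln(1/\pi_{\min})$ is polynomial.

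### Handling observations

A failed observation can be represented by a special value, and Theorem 2 then applies unchanged. An additive guarantee says little when the evidence is very unlikely, however. Pfeffer suggests caching only successful results.

If each body calls a fixed list of keys, conditioning the entire run on success is the same as conditioning each key on its own success. A body that makes up to $r$ attempts is again a body, with at most $rc$ calls. Theorem 2 applies to this retrying program with $rc$ in place of $c$. The cache size is then governed by the number of local attempts, and not by the probability of all the evidence together.

## Lower Bounds

The dependence on the length of a value cannot be removed.

**Theorem 5:** *For all integers $N\ge D\ge2$, there is an acyclic program with $c=2$, $n=O(\log N)$ and $B=O(D\log N)$ with the following property. The sampler with cache size $N$ accepts with probability at least $\frac17\sqrt{D/N}$, but every $\delta$-perturbation accepts with probability at most $n\delta+\frac1{14}\sqrt{D/N}$.*

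**Proof:** Let $d=\lceil\log_2(49N)\rceil$, and let $u$ be uniform on $D$ cells. Values are Booleans and histograms of at most $2^d$ balls in these cells. Number the keys from 0. Key 0 places one ball at random. For $1\le t\le d$, key $t$ adds the results of two calls to key $t-1$. A final key calls key $d$, normalizes the histogram to a distribution $z$, and accepts with probability $\|z-u\|$. A caller of key $t$ replaces any answer that is not a histogram of $2^t$ balls by a fixed one that is.

Run a perturbation and the original program on the same call tree, with the same balls. Let $e_t$ be the expected distance between their normalized histograms at key $t$, after this replacement. Then $e_0\le r_0$, and $e_t\le e_{t-1}+r_t$ by convexity. In the original program, a variance bound in each cell gives $\mathbb E\|z-u\|\le\frac12\sqrt{D/2^d}$. This proves the upper bound.

In the memoized run, let $z_0$ be the empirical distribution of the first cache. Given that cache, every later normalized histogram has mean $z_0$. By Jensen's inequality, the sampler accepts with probability at least $\mathbb E\|z_0-u\|$. A cell count is binomial, with variance $\sigma^2\ge N/(2D)\ge1/2$ and fourth central moment at most $3\sigma^4+\sigma^2\le5\sigma^4$. By Hölder's inequality its mean absolute deviation is at least $\sigma/\sqrt5$. Therefore

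$$\mathbb E\|z_0-u\|\ge\frac{D\sigma}{2\sqrt5\,N}\ge\frac17\sqrt{D/N}.\qquad∎$$

So any version of Theorem 2(b) must have $\delta+\beta=\Omega(\sqrt{B/N}/\log^{3/2}N)$. Up to logarithms, and for constant $c$, the necessary cache size lies between $B/\delta^2$ and its square.

The same programs show that Theorem 3 needs short values. The coupling above proves condition (a), with Lipschitz constant 1. Take $D=N=2^s$, so that $n=O(s)$ but $B$ is exponential. The acceptance probability is at most $1/14$ when key 0 is uniform, and at least $1/2$ when it is uniform on half the cells. If that half is random, then by the birthday bound no estimator distinguishes these cases with $o(\sqrt D)$ samples. Thus (b) fails.

It is also essential that a fault may depend on the value it alters. Suppose faults instead struck each evaluation with probability at most $1/10$, independently of its result. Given a formula in $v$ variables, let the first key guess an assignment. Let each subsequent key call its predecessor twice and return a satisfying assignment if it receives one. Let the final key test the assignment.

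The probability $a$ of a satisfying assignment becomes at least $0.9(2a-a^2)$ at each level. This is at least $1.08a$ for $a\le0.8$, and at least $0.8$ for $a\ge0.8$. With $O(v)$ levels, a satisfiable formula is accepted with probability at least $0.72$ under all such faults. An unsatisfiable one is accepted with probability at most $0.1$. The promise problem of the Corollary would therefore be NP-hard for this weaker kind of fault.

## A Larger Example

We illustrate how the results replace an analysis of dependent caches by an analysis of one step with independent inputs. Let $G$ be a finite group with $|G|\le2^B$, and let $\Gamma$ be a generating set that contains the identity. Consider

```
let g(t) = if t == 0 then identity
           else inverse(g(t-1)) * uniform(Γ) * g(t-1) in
g(d)
```

The call tree has $2^d$ leaves. We claim that a uniform entry of caches $0,\dots,d-1$ is within $\varepsilon$ of the uniform distribution $u$ on $G$, for suitable $d$ and $N$ polynomial in $|\Gamma|$, $B$ and $1/\varepsilon$. Polynomial time sampling from such groups is already known (Babai 1991; Pak 2000). The point here is the method.

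Let $T$ be one step of the program, and put $\eta=H(T\mu)-H(\mu)$ and $\gamma=\sqrt{2|\Gamma|\eta}$. We first show that

$$\|\mu-u\|\le18\gamma. \tag{5}$$

Let $\mu'$ be the average of the translates $a\mu$ over $a\in\Gamma$. Then

$$\eta=\mathbb E_{a\in\Gamma}\,\mathrm{KL}(a\mu\,\|\,\mu')+\mathbb E_{x\sim\mu}\,\mathrm{KL}(x^{-1}\mu'\,\|\,T\mu),$$

since the two terms are $H(\mu')-H(\mu)$ and $H(T\mu)-H(\mu')$. In particular $\eta\ge0$. Pinsker's inequality gives $\|a\mu-\mu'\|\le\gamma/2$ for every $a\in\Gamma$, including the identity. It follows also that $\mathbb E_x\|x^{-1}\mu-T\mu\|\le\gamma$.

Define $\Delta(g)=\|g\mu-\mu\|$. This function is subadditive and is at most $\gamma$ on $\Gamma$. The set $A=\{x:\|x^{-1}\mu-T\mu\|\le4\gamma\}$ has $\mu(A)\ge3/4$, and $\Delta(yx^{-1})\le8\gamma$ for $x,y\in A$. If $\Delta(g)<1/2$, then $\mu(gA)>1/4$, so $gA$ meets $A$, and hence $\Delta(g)\le8\gamma$. When $9\gamma<1/2$, induction on word length now gives $\Delta\le8\gamma$ throughout $G$. Since $u$ is the average of all translates of $\mu$, (5) follows. When $9\gamma\ge1/2$, (5) is trivial.

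Now apply Theorem 1 with $E=V^M$, and form the cache averages $\bar\nu_t$ as in Theorem 2. Put $r_t=\|\bar\nu_t-T\bar\nu_{t-1}\|$, $\delta=\sqrt{2B}/N^{1/4}$ and $\omega(r)=Br+2\sqrt r$. The expected mean of $r_1,\dots,r_d$ is at most $2\delta$. By (4), the entropies telescope:

$$\sum_{t=0}^{d-1}\big(H(T\bar\nu_t)-H(\bar\nu_t)\big)\le B+\sum_{t=1}^d\omega(r_t).$$

By (5) and Jensen's inequality, the chosen entry is within $18\sqrt{2|\Gamma|(B/d+\omega(2\delta))}$ of uniform. This proves the claim.

## Conclusion

This paper has given a counterpart of dynamic programming for sampling. An acyclic program with polynomially many keys, short values and polynomially many calls per body can be simulated with polynomially many evaluations, provided its output tolerates small faults. Without that proviso, memoization still solves a nearby problem.

Several questions remain. The upper and lower bounds on cache size differ by a square, and we do not know the right exponents. The sampler does not certify that its input tolerates faults, so this must be established separately, for example by a potential function. Finally, our guarantees are additive. Estimating very small probabilities of evidence to relative accuracy would require a version of Theorem 1 for weighted caches.
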